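# A SHORT PROOF OF COMPLEXITY AND LAST-ITERATE CONVERGENCE FOR INEXACT RIEMANNIAN PROXIMAL MOMENTUM SHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the pathwise complexity, finite-length and last-iterate rate theorems for iRPMS, an inexact variance-reduced shuffling method on compact manifolds. The existing proof derives a second, nonmonotone descent inequality on the tangent bundle and applies an abstract Kurdyka–Łojasiewicz (KL) principle with memory and tails. We use one descent inequality and one decreasing scalar sequence. Its decrement controls the model decrease, the estimator memory and the inner tolerance. As a result, the KL inequality applies directly to the lifted objective, and all rates follow from an unperturbed scalar recursion. The proof covers the full parameter ranges of the original theorems. It also allows damped steps and needs the KL property at only one cluster point.

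## 1 INTRODUCTION

Sparse estimation under normalization or orthogonality constraints is often posed as

$$\min_{x\in\mathcal M}\ \Phi(x):=F(x)+R(x),\qquad F:=\frac1n\sum_{j=1}^n f_j,\tag{1}$$

with a compact manifold $\mathcal M\subseteq\mathbb R^d$, smooth losses $f_j$ and a convex regularizer $R$.

Anonymous (2026), cited below as [S], analyzes the iRPMS method for (1). Its main result has three parts, each valid for every sequence of permutations. Theorem 4.3 there gives an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ epochs and bounds the inner work. Theorem 4.6 gives finite length and an $O(\varepsilon^{-1})$ epoch bound when a tangent-bundle lift $\Phi_0$ of the objective is KL. Theorem 4.7 gives last-iterate rates. We reprove all three. Two lines of earlier work are relevant.

**Inexact Riemannian proximal methods.** The tangent proximal step is that of ManPG (Chen et al., 2020). Jiang et al. (2025) count the work of dual solvers for this step. Li et al. (2024) prove whole-sequence convergence through an auxiliary function on the tangent bundle. The closest predecessor of [S] is Zhang (2026), which treats fresh sampling and develops a KL principle with memory. The inexactness and subgradient estimates in [S] are quoted from that paper. We prove the parts we need in Lemmas B.1 and B.2.

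**KL and last-iterate analyses.** Our final telescoping, trapping and rate arguments are the classical ones of Attouch & Bolte (2009) and Attouch et al. (2013). Sun et al. (2017) handle summable errors by making their tail an extra variable of the KL function, as does [S].

Bonettini et al. (2023) separate the function that decreases from the function that is KL, and evaluate the latter at an auxiliary point. They also describe the use of model decrease as a measure of progress. We borrow both ideas. Their framework requires an exact ordering between the two function values, whereas we have only an approximate comparison. Xu et al. (2026) allow an approximate scalar surrogate, but for a weakly convex function, which $\Phi_0$ in general is not.

Table 1: Ingredients of the two proofs.

| Task | In [S] | Here |
|---|---|---|
| Inexact solves | Value and distance estimates | One value estimate |
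| Descent | Two inequalities (Theorem B.3, Proposition C.4) | One inequality |
| Memory and tail | Abstract principle with four memory sequences and a tail variable (Theorems C.1, C.6) | One scalar decrement |
| KL inequality | Transferred to an augmented function and uniformized (Theorem C.1, Lemmas C.2, A.5) | Used for $\Phi_0$ at one point |
| Rates | Perturbed recursion and a comparison sequence (Theorem C.3) | Unperturbed recursion |

**Main contributions.** The simplification comes from two observations, and it weakens the hypotheses.

*First, the lifted objective needs no descent inequality.* We keep the whole model decrease in the basic descent estimate, where [S] replaces it by a squared step length. The lifted objective is then automatically close to the Lyapunov sequence.

*Second, the error tail can be absorbed into the decrement.* We give the tail more weight than monotonicity requires. The decrement then dominates the current tolerance floor, and a power of the decrement dominates the entire tail. No perturbation term reaches the KL argument.

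*Third, the conclusions hold more generally.* The KL theorems of [S] assume undamped steps and the KL property at all cluster points. We need neither assumption.

The $O(\varepsilon^{-2})$ bound already has a short telescoping proof in [S], which we follow. Beyond textbook calculus and convex analysis, we quote only the published iteration bounds of the three inner solvers.

Sections 2 and 3 describe the problem and the method, and Section 4 states the results. Appendix A checks that they contain the theorems of [S]. Appendices B–E give the proofs.

## 2 SETUP AND BASIC FACTS

**Assumption 2.1 (Geometry and regularity).** The set $\mathcal M$ is a compact smooth embedded submanifold of $\mathbb R^d$ with a smooth retraction $\operatorname{Retr}$. Each $f_j$ is $C^1$ on $\mathbb R^d$, with $\ell_f$-Lipschitz gradient on a neighborhood $U$ of $\mathcal M$. The function $R:\mathbb R^d\to\mathbb R$ is convex and $\ell_R$-Lipschitz.

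Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$, so that $\operatorname{grad}F(x)=P_x\nabla F(x)$. Let $B_x=D\psi(x)$, where $\psi$ belongs to a fixed finite family of local defining maps of $\mathcal M$, each used on a compact subset of its domain. Then $\ker B_x=T_x\mathcal M$, the singular values of $B_x$ lie in a fixed interval $[1/C_0,\widetilde C]$, and $D^2\psi(x)$ is uniformly bounded.

Fix $\delta,C_R,L>0$ such that, for $x\in\mathcal M$ and $v\in T_x\mathcal M$ with $\|v\|\le\delta$, the segment $[x,x+v]$ lies in $U$ and

$$\begin{aligned}\|\operatorname{Retr}_x(v)-x\|&\le C_R\|v\|,\\ \Phi(\operatorname{Retr}_x(v))&\le F(x)+\langle\operatorname{grad}F(x),v\rangle+R(x+v)+\tfrac L2\|v\|^2.\end{aligned}\tag{2}$$

Such constants exist because $\operatorname{Retr}_x(v)=x+v+O(\|v\|^2)$ uniformly in $x$, $\Phi$ is Lipschitz on bounded sets, and $\nabla F$ is Lipschitz on $U$.

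A point $x\in\mathcal M$ is *critical* if $0\in\nabla F(x)+\partial R(x)+N_x\mathcal M$. It is *$\varepsilon$-critical* if $\Theta(x,v)\le\varepsilon$ for some $v\in T_x\mathcal M$, where

$$\Theta(x,v)^2:=\operatorname{dist}^2\big(0,\nabla F(x+v)+\partial R(x+v)+N_x\mathcal M\big)+\|v\|^2.$$

The lifted objective $\Phi_0(x,v)$ equals $\Phi(x+v)$ on $T\mathcal M$ and $+\infty$ elsewhere. Its limiting subdifferential is $\partial\Phi_0$. It is *KL at* $z^*$ if there are $\delta_0,\varepsilon_0>0$ and a continuous concave $\varphi:[0,\varepsilon_0)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\varepsilon_0)$, such that

$$\varphi'\big(\Phi_0(z)-\Phi_0(z^*)\big)\operatorname{dist}(0,\partial\Phi_0(z))\ge1\tag{3}$$

whenever $\|z-z^*\|<\delta_0$ and $0<\Phi_0(z)-\Phi_0(z^*)<\varepsilon_0$. It has *exponent* $\theta\in[0,1)$ at $z^*$ if $\varphi(s)=cs^{1-\theta}$ is admissible for some $c>0$.

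We write $A\lesssim B$ for $A\le CB$ with $C$ independent of the iteration indices. In the KL results, $C$ may depend on the trajectory, as in [S].

## 3 THE iRPMS FRAMEWORK

### 3.1 Inexact tangent proximal step

For $x\in\mathcal M$ and $m\in T_x\mathcal M$, define the model, the exact step and the *model decrease* by

$$Q(v):=\langle m,v\rangle+\frac{\|v\|^2}{2\alpha}+R(x+v),\qquad \widehat\eta:=\operatorname*{arg\,min}_{v\in T_x\mathcal M}Q(v),\qquad D:=Q(0)-Q(\widehat\eta).\tag{4}$$

The dual function $G(\lambda):=-\min_{v\in\mathbb R^d}\{Q(v)+\langle\lambda,B_xv\rangle\}$ is convex. The minimizer in its definition and its gradient are

$$w(\lambda)=\operatorname{prox}_{\alpha R}\big(x-\alpha(m+B_x^\top\lambda)\big)-x,\qquad\nabla G(\lambda)=-B_xw(\lambda).\tag{5}$$

A *$\Delta$-inexact step* is $\eta=P_xw(\lambda)$ for any $\lambda$ with $\|\nabla G(\lambda)\|\le\Delta$.

### 3.2 iRPMS update

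**Algorithm 1 (iRPMS, from [S]).** Fix $x_0^0\in\mathcal M$, $\alpha>0$ and $\underline\gamma\in(0,1]$. In epoch $t=0,1,\dots$, select a permutation $\pi_t$ and a tolerance $\Delta_t\ge0$. For $i=0,\dots,n-1$:

1. Form a gradient estimator $u_i^t\in T_{x_i^t}\mathcal M$.
2. Set $m_0^t=u_0^t$ if $i=0$. Otherwise set $m_i^t=\chi_i^tP_{x_i^t}m_{i-1}^t+(1-\chi_i^t)u_i^t$, with $\chi_i^t\in[0,1]$.
3. Compute a $\Delta_t$-inexact step $\eta_i^t$ for $(x_i^t,m_i^t)$ and set
$$x_{i+1}^t=\operatorname{Retr}_{x_i^t}(\gamma_i^t\eta_i^t),\qquad\gamma_i^t\in[\underline\gamma,1].\tag{6}$$

The next epoch starts at $x_0^{t+1}=x_n^t$.

Let $\widehat\eta_i^t$ and $D_i^t$ be given by (4), and put

$$e_i^t:=m_i^t-\operatorname{grad}F(x_i^t),\qquad S_t^2:=\sum_{i=0}^{n-1}\|\eta_i^t\|^2,\qquad z_i^t:=(x_i^t,\widehat\eta_i^t),\qquad\Theta_i^t:=\Theta(z_i^t),$$

with $S_{-1}:=0$. The estimator condition is the one in [S].

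**Assumption 3.1 (Epochwise estimator condition).** For some $M_u,c_e,\mu,\nu>0$ and some $E_t\ge0$ with $E_0=0$, we have $\|u_i^t\|\le M_u$ and

$$\sum_i\|e_i^t\|^2+\mu E_t\le c_e(E_t-E_{t+1})+\nu S_t^2.\tag{7}$$

We require the tolerances to satisfy

$$\Delta_t\le\kappa S_{t-1}^2+\varsigma_t,\qquad\kappa,\varsigma_t\ge0.\tag{8}$$

This holds for the rule used in [S], which has cap $\bar\Delta$ and floor $\varsigma_t$:

$$\Delta_t=\min\{\bar\Delta,\max\{\kappa S_{t-1}^2,\varsigma_t\}\}.\tag{9}$$

Set $c_\Delta:=2\ell_RC_0$, $\beta:=nc_\Delta$ and $\tau:=\sqrt{\nu/\underline\gamma}$. One parameter condition serves for all results:

$$\alpha(M_u+\ell_R)\le\delta,\qquad a:=\underline\gamma\Big(\frac1{2\alpha}-\frac L2-\tau\Big)-\beta\kappa>0.\tag{10}$$

## 4 MAIN THEORETICAL RESULTS

In Sections 4.1 and 4.2 we fix any trajectory of Algorithm 1 satisfying Assumptions 2.1 and 3.1, (8) and (10). We write $\mathcal R_t:=\sum_i\|\widehat\eta_i^t\|+S_t+\sqrt{E_t}$. As in [S], $n$ is fixed and the work bounds assume that each dual solve starts at zero.

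### 4.1 Descent, stationarity and complexity

**Theorem 4.1 (Epochwise descent).** *Let $\mathcal L_t:=\Phi(x_0^t)+\frac{c_e}{2\tau}E_t+(\beta\kappa+\frac a2)S_{t-1}^2$. Then*

$$\mathcal L_t-\mathcal L_{t+1}\ge\underline\gamma\sum_iD_i^t+\frac a2(S_t^2+S_{t-1}^2)+\frac\mu{2\tau}E_t-\beta\varsigma_t.\tag{11}$$

*If $\sum_t\varsigma_t<\infty$, then $\mathcal R_t\to0$ and all cluster points of the iterates are critical.*

For the next statement, put

$$C_\Theta:=1+2(\ell_f+\alpha^{-1})^2,\qquad K:=\max\{2\alpha C_\Theta/\underline\gamma,\ 2\nu/a\},\qquad G_0:=\Phi(x_0^0)-\min_{\mathcal M}\Phi.$$

**Theorem 4.2 (Accuracy complexity).** *Fix a positive $C_{\rm tol}\ge2Kc_\Delta$. Given $\varepsilon>0$, let $T:=\max\{1,\lceil2KG_0/(n\varepsilon^2)\rceil\}$, and use (9) with $\varsigma_t=\varepsilon^2/C_{\rm tol}\le\bar\Delta$ for $t<T$. Then $\min_{t<T,\,i<n}\Theta_i^t\le\varepsilon$. This takes $O(\varepsilon^{-2})$ epochs and retractions. The number of proximal evaluations is $O(\varepsilon^{-4})$ with FISTA, $O(\varepsilon^{-3}\log\varepsilon^{-1})$ with the regularized fast gradient method (NFG), and $O(\varepsilon^{-3})$ with accumulative regularization (AR).*

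The proofs are in Appendices B and D.

### 4.2 KL whole-sequence convergence

When the floors are summable, define

$$\mathcal T_t:=\sum_{k\ge t}\varsigma_k,\qquad V_t:=\mathcal L_t+(\beta+1)\mathcal T_t,\qquad d_t:=\sqrt{V_t-V_{t+1}}.\tag{12}$$

By (11), the weight $\beta$ would already make $V_t$ nonincreasing. The additional unit gives $d_t^2\ge\varsigma_t$.

**Proposition 4.3 (Control by the decrement).** *If $\sum_t\varsigma_t<\infty$, then for all $t$ and $i<n$,*

$$\mathcal R_t+\Theta_i^t+\operatorname{dist}(0,\partial\Phi_0(z_i^t))+\|x_{i+1}^t-x_i^t\|\lesssim d_t,\tag{13}$$

$$|\Phi_0(z_i^t)-V_t|\lesssim d_t^2+\mathcal T_t.\tag{14}$$

The KL results concern polynomial floors:

$$\varsigma_t=\kappa_2(t-t_0)^{-r}\quad\text{for all large }t,\qquad\kappa_2\ge0,\quad r>2.\tag{15}$$

Set $q:=1/2$ if $\kappa_2=0$, and $q:=r/[2(r-1)]\in(1/2,1)$ if $\kappa_2>0$.

**Theorem 4.4 (KL sequential convergence and complexity).** *Assume (15), and let $\Phi_0$ be KL at $z^*=(x^*,0)$ for some cluster point $x^*$ of $\{x_0^t\}$.*

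*(i) We have $\sum_t\mathcal R_t<\infty$. The full trajectory has finite length and converges to $x^*$, which is critical.*

*(ii) An $\varepsilon$-critical iterate occurs within $O(\varepsilon^{-1})$ epochs. If $\inf_t(t+1)^r\Delta_t>0$, reaching it takes $O(\varepsilon^{-(r+1)})$ proximal evaluations with FISTA, $O(\varepsilon^{-(1+r/2)}\log\varepsilon^{-1})$ with NFG, and $O(\varepsilon^{-(1+r/2)})$ with AR.*

**Theorem 4.5 (KL convergence rates).** *Suppose further that $\Phi_0$ has exponent $\theta$ at $z^*$, and let $\bar\theta:=\max\{\theta,q\}$. If $\bar\theta=1/2$, then $|\Phi_0(z_i^t)-\Phi_0(z^*)|$, $\mathcal R_t$ and $\|x_i^t-x^*\|$ are $O(\rho^t)$ for some $\rho\in(0,1)$. If $\bar\theta>1/2$, then*

$$|\Phi_0(z_i^t)-\Phi_0(z^*)|\lesssim t^{-\frac1{2\bar\theta-1}},\qquad\mathcal R_t\lesssim t^{-\frac1{4\bar\theta-2}},\qquad\|x_i^t-x^*\|\lesssim t^{-\frac{1-\bar\theta}{2\bar\theta-1}}.\tag{16}$$

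The proofs are in Appendix C, except for Theorem 4.4(ii), which is proved in Appendix D.

*Remark 4.6 (Comparison with [S]).* Theorems 4.1, 4.2, 4.4 and 4.5 imply Theorems 4.1, 4.3, 4.6 and 4.7 of [S], respectively (Appendix A). The nonmonotone inequality in Theorem 4.5(i) of [S] is an intermediate step that we neither use nor reprove.

### 4.3 Estimator instantiations and scope

**Proposition 4.7 (Four estimators).** *Under Assumption 2.1, each of the full-pass SVRG, SARAH/SPIDER, SAGA and SAG estimators of [S] has constants $M_u,c_e,\mu,\nu$ for which Assumption 3.1 holds whenever $\alpha(M_u+\ell_R)\le\delta$. The constants do not depend on $\alpha$, the tolerances or the permutations.*

Appendix E treats the four cases with one argument, which does not track the dependence on $n$. Our theorems hold for any constants satisfying Assumption 3.1, including the explicit ones in [S].

## REFERENCES

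Anonymous. Complexity and last-iterate convergence of inexact Riemannian proximal momentum shuffling with variance reduction. Submission to ICLR 2027, 2026. Cited as [S].

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

S. Bonettini, P. Ochs, M. Prato, and S. Rebegoldi. An abstract convergence framework with application to inertial inexact forward–backward methods. arXiv:2302.07545, 2023.

S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM Journal on Optimization*, 30(1):210–239, 2020.

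B. Jiang, M. Xu, X. Cai, and Y.-F. Liu. An inexact proximal framework for nonsmooth Riemannian difference-of-convex optimization. arXiv:2509.08561, 2025.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. *Mathematical Programming*, 2026. Numbering as in arXiv:2310.12139.

Q. Li, N. Zhang, J. Feng, and H. Yan. Proximal methods for structured nonsmooth optimization over Riemannian submanifolds. arXiv:2411.15776, 2024.

Y. Nesterov. How to make the gradients small. *Optima*, 88:10–11, 2012.

T. Sun, H. Jiang, L. Cheng, and W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072, 2017.

J. Xu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

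N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.

## A PARAMETER CONDITIONS OF THE ORIGINAL THEOREMS

This appendix only compares statements. The proofs do not depend on it.

**Common constants.** The constants in [S] satisfy, for tangent $v$ with $\|v\|\le\delta$ and $y=\operatorname{Retr}_x(v)$,

$$F(y)\le F(x)+\langle\operatorname{grad}F(x),v\rangle+\tfrac{L_F}2\|v\|^2,$$
$$|R(y)-R(x+v)|\le L_R\|v\|^2,\qquad|\Phi(y)-\Phi(x+v)|\le L_\Phi\|v\|^2.$$

Thus (2) holds both with $L=L_F+2L_R$ and with $L=\ell_f+2L_\Phi$. The restriction $\alpha\le C_\alpha$ in [S] gives $(M_u+\ell_R)\alpha+2(\ell_RC_0\bar\Delta\alpha)^{1/2}\le\delta$, hence the first half of (10).

**Descent and complexity.** Take $L=L_F+2L_R$. With $\kappa=0$ and $\varsigma_t=\Delta_t$, cancelling the terms in $S_{t-1}$ from (11) gives Theorem 4.1 of [S]. In Theorem 4.3 of [S], the quantity $a_S$, assumed positive, equals our $a$. The constant prescribed there satisfies

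$$C_{\rm tol}=2\big(2\alpha C_\Theta/\underline\gamma+2\nu/a\big)\max\{1,c_\Delta\}\ge2Kc_\Delta.$$

**KL results.** Take $L=\ell_f+2L_\Phi$, $\underline\gamma=1$ and $\kappa=\kappa_1$. For some $\rho_1,\rho_2>0$, condition (54) of [S] gives

$$A:=\frac1{4\alpha}-\frac{\ell_f}2-\frac{\rho_2}2-\ell_f^2\rho_1-2L_\Phi>0,\qquad\kappa(n\bar C_\Delta+C_\Delta)<\frac A4-\Big(2\rho_1+\frac1{2\rho_2}\Big)\nu,$$

where $\bar C_\Delta\ge C_\Delta\ge c_\Delta$ by their definitions. Since $\rho_2/2+\nu/(2\rho_2)\ge\sqrt\nu=\tau$,

$$\beta\kappa<A-\frac\nu{2\rho_2}\le\frac1{2\alpha}-\frac L2-\tau.$$

Hence $a>0$.

The tolerance rule (13) of [S] satisfies our (8) and (15), with $\varsigma_t:=\bar\Delta$ in the initial epochs. It gives $\inf_t(t+1)^r\Delta_t>0$ when $\bar\Delta$, $\kappa_2$ and the initial tolerances are positive, as [S] assumes for its work bounds.

By compactness, $\{x_0^t\}$ has a cluster point $x^*$. Since $\mathcal R_t\to0$, the point $(x^*,0)$ is a cluster point of $\{z_{n-1}^t\}$, so [S] assumes the KL property there. Finally, the sublinear bounds in [S] differ from (16) only by additional nonnegative terms and by a minimum over additional exponents. They therefore follow from (16).

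## B TANGENT-STEP ESTIMATES AND EPOCHWISE DESCENT

### B.1 A single subproblem

We omit the indices $t,i$. The next two lemmas use only Assumption 2.1, $\|u_i^t\|\le M_u$ and $\alpha(M_u+\ell_R)\le\delta$. Induction within an epoch gives $\|m\|\le M_u$.

**Lemma B.1 (Model comparison).** *We have $\|\eta\|,\|\widehat\eta\|\le\delta$, $\ \|\widehat\eta\|^2\le2\alpha D$, and $Q(\eta)\le Q(\widehat\eta)+c_\Delta\Delta$.*

*Proof.* Optimality gives $\widehat\eta=-\alpha(m+P_x\xi)$ for some $\xi\in\partial R(x+\widehat\eta)$, so $\|\widehat\eta\|\le\alpha(M_u+\ell_R)\le\delta$. Strong convexity gives $\|\widehat\eta\|^2\le2\alpha D$.

Write $w(\lambda)=\eta+\vartheta$ with $\vartheta\in N_x\mathcal M$. By (5), $\|\vartheta\|\le C_0\Delta$. The term $\langle\lambda,B_x\,\cdot\,\rangle$ is constant on $\vartheta+T_x\mathcal M$, so $w(\lambda)$ minimizes $Q$ on that affine space. In other words, $\eta$ is the exact step for the regularizer $R(\cdot+\vartheta)$. This regularizer is convex and $\ell_R$-Lipschitz, so $\|\eta\|\le\delta$ as before. It differs from $R$ by at most $\ell_RC_0\Delta$ everywhere, so $Q(\eta)\le Q(\widehat\eta)+2\ell_RC_0\Delta$. □

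**Lemma B.2 (Criticality and relative error).** *We have $\Theta(x,\widehat\eta)^2\le C_\Theta\|\widehat\eta\|^2+2\|e\|^2$ and $\operatorname{dist}(0,\partial\Phi_0(x,\widehat\eta))\lesssim\|\widehat\eta\|+\|e\|$.*

*Proof.* With $\xi$ as above, the vector $g:=\nabla F(x+\widehat\eta)+\xi$ is uniformly bounded, and

$$\|P_xg\|=\big\|P_x\big(\nabla F(x+\widehat\eta)-\nabla F(x)\big)-e-\widehat\eta/\alpha\big\|\le(\ell_f+\alpha^{-1})\|\widehat\eta\|+\|e\|.\tag{17}$$

The first claim follows from $\Theta^2\le\|P_xg\|^2+\|\widehat\eta\|^2$.

Write $g-P_xg=B_x^\top\zeta$, so that $\|\zeta\|\le C_0\|g\|$, and let $h:=\langle\zeta,\psi\rangle$. Near $(x,\widehat\eta)$, both $h(y)$ and $\langle\nabla h(y),v\rangle$ vanish for $(y,v)\in T\mathcal M$. Hence, locally,

$$\Phi_0(y,v)\ge F(y+v)+R(x+\widehat\eta)+\langle\xi,y+v-x-\widehat\eta\rangle-h(y)-\langle\nabla h(y),v\rangle,$$

with equality at $(x,\widehat\eta)$. The gradient of the right side at that point, namely $(P_xg-\nabla^2h(x)\widehat\eta,\ P_xg)$, is therefore a subgradient of $\Phi_0$. Since $\nabla^2h(x)$ is uniformly bounded, (17) gives the second claim. □

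### B.2 Proof of Theorem 4.1

Let $\sigma:=1/(2\alpha)-L/2$, so that $\sigma>\tau$ by (10). Apply (2) with $v=\gamma\eta$, and use convexity of $R$ and $\gamma^2\le\gamma$. Lemma B.1 and Young's inequality then give

$$\begin{aligned}\Phi(x_{i+1}^t)-\Phi(x_i^t)&\le\gamma\big[Q(\eta)-Q(0)-\sigma\|\eta\|^2-\langle e,\eta\rangle\big]\\&\le-\underline\gamma D-\underline\gamma\Big(\sigma-\frac\tau2\Big)\|\eta\|^2+\frac{\|e\|^2}{2\tau}+c_\Delta\Delta_t.\end{aligned}\tag{18}$$

Sum over $i$ and insert (7) and (8). Because $\underline\gamma(\sigma-\tau/2)-\nu/(2\tau)=a+\beta\kappa$, we obtain

$$\Phi(x_0^{t+1})-\Phi(x_0^t)+\frac{c_e}{2\tau}(E_{t+1}-E_t)\le-\underline\gamma\sum_iD_i^t-(a+\beta\kappa)S_t^2-\frac\mu{2\tau}E_t+\beta\kappa S_{t-1}^2+\beta\varsigma_t.$$

Adding $(\beta\kappa+a/2)(S_t^2-S_{t-1}^2)$ to both sides proves (11).

Suppose $\sum_t\varsigma_t<\infty$. Since $\mathcal L_t\ge\min_{\mathcal M}\Phi$, summing (11) shows that $D_i^t,S_t,E_t\to0$. Thus $\mathcal R_t\to0$ by Lemma B.1, and $e_i^t\to0$ by (7). Along iterates converging to $\bar x$, pass to a subsequence on which the bounded vectors $\xi$ converge. Their limit $\bar\xi$ lies in $\partial R(\bar x)$, and (17) gives $P_{\bar x}(\nabla F(\bar x)+\bar\xi)=0$. □

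## C PROOFS OF THE SEQUENTIAL RESULTS

### C.1 Proof of Proposition 4.3

By (11) and (12),

$$d_t^2\ge\underline\gamma\sum_iD_i^t+\frac a2(S_t^2+S_{t-1}^2)+\frac\mu{2\tau}E_t+\varsigma_t.\tag{19}$$

Every term on the right is nonnegative and hence $O(d_t^2)$. By Lemma B.1, (7) and (8), so are $\|\widehat\eta_i^t\|^2$, $\|e_i^t\|^2$, $E_{t+1}$ and $\Delta_t$. Lemma B.2 and (2) now give (13).

The definitions of $V_t$ and $V_{t+1}=V_t-d_t^2$ show that $\Phi(x_0^t)$ and $\Phi(x_n^t)$ both lie within $O(d_t^2+\mathcal T_t)$ of $V_t$. By (18), each step of the epoch raises $\Phi$ by at most $O(d_t^2)$. Therefore

$$\Phi(x_n^t)-O(d_t^2)\le\Phi(x_i^t)\le\Phi(x_0^t)+O(d_t^2).$$

Finally, the definition of $D_i^t$ and the smoothness of $F$ give

$$\Phi_0(z_i^t)-\Phi(x_i^t)=-D_i^t-\langle e_i^t,\widehat\eta_i^t\rangle+O(\|\widehat\eta_i^t\|^2)=O(d_t^2).$$

These estimates prove (14). □

### C.2 Proof of Theorem 4.4(i)

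The sequence $V_t$ is nonincreasing and bounded below, so $d_t\to0$. A subsequence of $z_0^t$ tends to $z^*$, so (14) and continuity of $\Phi$ give $\lim V_t=\Phi_0(z^*)$. Set

$$\Gamma_t:=V_t-\Phi_0(z^*)\ge0,\qquad H_t:=\Phi_0(z_0^t)-\Phi_0(z^*).$$

If $\kappa_2=0$, then $\mathcal T_t=0$ eventually. If $\kappa_2>0$, then (15) and (19) give, for large $t$,

$$\mathcal T_t\lesssim(t-t_0)^{1-r}\lesssim\varsigma_t^{(r-1)/r}\le d_t^{1/q}.$$

Since $1/q\le2$, in both cases (14) yields

$$|H_t-\Gamma_t|\lesssim d_t^{1/q}\qquad\text{for all large }t.\tag{20}$$

Choose $t_1$ such that, for $t\ge t_1$, (20) holds, $\Gamma_t,H_t<\varepsilon_0$, and $\|\widehat\eta_0^t\|<\delta_0/2$. Consider $t\ge t_1$ with $\|x_0^t-x^*\|<\delta_0/2$ and $\Gamma_t>0$. We distinguish two cases, as [S] does for its augmented function.

- If $H_t\ge\Gamma_t/2$, then (3), (13) and monotonicity of $\varphi'$ give $1\lesssim\varphi'(\Gamma_t/2)\,d_t$.
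- If $H_t<\Gamma_t/2$, then (20) gives $\Gamma_t\lesssim d_t^{1/q}$, that is, $1\lesssim\Gamma_t^{-q}d_t$.

Let $\omega(s):=C\big(\varphi(s/2)+s^{1-q}\big)$ with $C$ sufficiently large. In both cases $\omega'(\Gamma_t)d_t\ge1$. Since $\omega$ is concave and $d_t^2=\Gamma_t-\Gamma_{t+1}$,

$$d_t\le\omega'(\Gamma_t)\,d_t^2\le\omega(\Gamma_t)-\omega(\Gamma_{t+1}).\tag{21}$$

The inequality between the outer terms also holds when $\Gamma_t=0$, as both then vanish.

By (13), $\|x_0^{t+1}-x_0^t\|\le C'd_t$ for some $C'$. Because $x^*$ is a cluster point and $\omega(\Gamma_t)\to0$, there is $t_2\ge t_1$ with

$$\|x_0^{t_2}-x^*\|+C'\omega(\Gamma_{t_2})<\delta_0/2.$$

If $x_0^{t_2},\dots,x_0^t$ are at distance less than $\delta_0/2$ from $x^*$, summing (21) shows that $x_0^{t+1}$ is too. By induction this holds for all $t\ge t_2$, and

$$\sum_{k\ge t}d_k\le\omega(\Gamma_t)\qquad(t\ge t_2).\tag{22}$$

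By (13), $\sum_t\mathcal R_t<\infty$ and the full trajectory has finite length. Its limit is the cluster point $x^*$, which is critical by Theorem 4.1. □

### C.3 Proof of Theorem 4.5

Take $\varphi(s)=cs^{1-\theta}$ in the preceding proof. For small $s$ we have $\omega(s)\lesssim s^{1-\bar\theta}$ and $\omega'(s)\lesssim s^{-\bar\theta}$. Also $d_t^2\le\Gamma_t$, and (19) gives $\mathcal T_t\le\sum_{k\ge t}d_k^2=\Gamma_t$. Hence (14), (13) and (22) yield, for large $t$,

$$|\Phi_0(z_i^t)-\Phi_0(z^*)|\lesssim\Gamma_t,\qquad\mathcal R_t\lesssim\Gamma_t^{1/2},\qquad\|x_i^t-x^*\|\lesssim\Gamma_t^{1-\bar\theta}.$$

It remains to bound $\Gamma_t$. We may assume that it is always positive, since otherwise it vanishes eventually. The inequality $\omega'(\Gamma_t)d_t\ge1$ gives, for some $c_1\in(0,1)$ and all large $t$,

$$\Gamma_t-\Gamma_{t+1}\ge c_1\Gamma_t^{2\bar\theta}.$$

If $\bar\theta=1/2$, this is geometric decay. Otherwise let $b:=2\bar\theta-1>0$. Convexity of $s\mapsto s^{-b}$ gives

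$$\Gamma_{t+1}^{-b}-\Gamma_t^{-b}\ge b\,\Gamma_t^{-b-1}(\Gamma_t-\Gamma_{t+1})\ge bc_1.$$

Thus $\Gamma_t\lesssim t^{-1/b}$, which proves (16). □

## D PROOFS OF THE COMPLEXITY BOUNDS

### D.1 Inner solvers

We use the following published bounds. Let $G$ be convex with $\Lambda$-Lipschitz gradient and a minimizer of norm at most $\varrho$. For $\Delta>0$, put $X:=2+\Lambda\varrho/\Delta$. Starting at zero, the number of gradient evaluations needed to reach $\|\nabla G\|\le\Delta$ is:

- $O(X)$ for FISTA. This follows from $G(\lambda_k)-\min G\le2\Lambda\varrho^2/(k+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4) and $\|\nabla G\|^2\le2\Lambda(G-\min G)$.
- $O(\sqrt X\log X)$ for NFG, with quadratic regularization proportional to $\Delta/\varrho$ (Nesterov, 2012).
- $O(\sqrt X)$ for AR (Lan et al., 2026, Theorem 2.1).

By (5), each dual gradient costs one proximal evaluation, and nonexpansiveness of the proximal map allows $\Lambda=\alpha\widetilde C^2$. With $\xi$ from the proof of Lemma B.1, choose $\lambda^*$ such that $B_x^\top\lambda^*=P_x\xi-\xi$. Then $m+\widehat\eta/\alpha+\xi+B_x^\top\lambda^*=0$, so $w(\lambda^*)=\widehat\eta$ and $\nabla G(\lambda^*)=0$. We may thus take $\varrho=C_0\ell_R$ for every subproblem.

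### D.2 Proof of Theorem 4.2

Sum (11), using $\mathcal L_0=\Phi(x_0^0)$ and $\mathcal L_T\ge\min_{\mathcal M}\Phi+\frac a2S_{T-1}^2$:

$$\sum_{t<T}\Big(\underline\gamma\sum_iD_i^t+aS_t^2\Big)\le G_0+\beta T\varepsilon^2/C_{\rm tol}.$$

Summing (7) gives $\sum_{t<T}\sum_i\|e_i^t\|^2\le\nu\sum_{t<T}S_t^2$. Lemmas B.1 and B.2 therefore imply

$$\frac1{nT}\sum_{t<T}\sum_i(\Theta_i^t)^2\le\frac1{nT}\sum_{t<T}\Big(2\alpha C_\Theta\sum_iD_i^t+2\nu S_t^2\Big)\le\frac{KG_0}{nT}+\frac{Kc_\Delta\varepsilon^2}{C_{\rm tol}}\le\varepsilon^2.$$

There are $nT=O(\varepsilon^{-2})$ subproblems. Each has $\Delta_t\ge\varepsilon^2/C_{\rm tol}$, so Appendix D.1 applies with $X=O(\varepsilon^{-2})$. Multiplying gives the three work bounds. □

### D.3 Proof of Theorem 4.4(ii)

By (13) and (22), $\sum_t\Theta_0^t<\infty$. Hence $\min_{t<T}\Theta_0^t\lesssim1/T$, and $T=O(\varepsilon^{-1})$ epochs suffice. Under the lower bound on the tolerances, these epochs have $\Delta_t\gtrsim T^{-r}$. Apply Appendix D.1 to the $nT$ subproblems with $X=O(\varepsilon^{-r})$. □

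## E ESTIMATOR FORMULAS AND THEIR VERIFICATION

Omit the epoch index, and write $j=\pi_t(i+1)$ and $P=P_{x_i}$. The estimators of [S] are

$$\begin{aligned}
\text{SVRG:}\quad&u_i=\operatorname{grad}f_j(x_i)-P\big(\operatorname{grad}f_j(x_0)-\operatorname{grad}F(x_0)\big),\\
\text{SARAH/SPIDER:}\quad&u_0=\operatorname{grad}F(x_0),\qquad u_i=\operatorname{grad}f_j(x_i)-P\big(\operatorname{grad}f_j(x_{i-1})-u_{i-1}\big),\\
\text{SAGA, SAG:}\quad&u_i=P\Big(s\big(\nabla f_j(x_i)-y_j\big)+\frac1n\sum_ky_k\Big).
\end{aligned}$$

Here $s=1$ for SAGA and $s=1/n$ for SAG. The entry $y_k$ is $\nabla f_k$ at the point where component $k$ was visited in epoch $t-1$, with the convention $x_l^{-1}:=x_0^0$.

*Proof of Proposition 4.7.* Freeze the permutations and momentum weights, and regard $u_i^t$ and $m_i^t$ as functions of the $2n$ points $x_l^{t-1},x_l^t\in\mathcal M$, $0\le l<n$. The maps $x\mapsto\nabla f_k(x)$ and $x\mapsto P_x$ are bounded and Lipschitz on $\mathcal M$. The two functions are built from these maps by sums, matrix–vector products and scalar factors in $[-1,1]$, and the number of operations is bounded in terms of $n$. They are therefore bounded and Lipschitz on $\mathcal M^{2n}$, with constants depending only on the problem and $n$. This provides $M_u$.

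If all $2n$ points equal $x$, each formula returns $\operatorname{grad}F(x)$, and so does the momentum average. Along the trajectory, Lemma B.1 and (2) place all these points within $C_R\sqrt n\,(S_{t-1}+S_t)$ of $x_i^t$. The Lipschitz bound thus gives

$$\sum_i\|e_i^t\|^2\le C_*(S_{t-1}^2+S_t^2),$$

where $C_*>0$ depends only on the problem, $C_R$ and $n$. This is exactly (7) with $E_t=S_{t-1}^2$ and $(\mu,c_e,\nu)=(C_*,2C_*,3C_*)$. □
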